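# Gram Matrix Generalization Bounds via Two Counting Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schölkopf, Shawe-Taylor, Smola and Williamson bounded the error of a linear classifier in terms of its margin and the eigenvalues of the Gram matrix. We give a short, self-contained proof of their theorem, with one misprinted index corrected. The statistical half counts sets of misclassified points in a slightly enlarged sample. The geometric half counts disjoint cubes under a Gaussian measure. The proof needs no fat-shattering dimension, concentration inequality or entropy numbers of operators. It also gives a stronger result: the term of the original bound containing two logarithmic factors can be deleted.

## 1 Introduction

The radius–margin bound for Support Vector machines describes the training data by the size of a ball containing them. Schölkopf, Shawe-Taylor, Smola and Williamson [9, Theorem 4.1] showed that the whole spectrum of the Gram matrix can be used instead. From the eigenvalues and the margin they compute an effective dimension $U$, and they obtain an error bound of order $U\log(m/U)\log(m)/m$ for $m$ examples.

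Their proof rests on three substantial results. The first is the theorem of Shawe-Taylor and Williamson on observed covering numbers [11], which depends in turn on the combinatorial lemma of Alon *et al.* [1]. The second is the entropy estimate for diagonal operators [4]. The third is Schütt's theorem [10], with an explicit constant taken from a typescript. Concentration inequalities have since provided other ways of handling observed complexities [3, 2], but they address only the first ingredient. We know of no earlier elementary proof of the theorem.

We replace the first ingredient by Lemma 3.3 and the other two by Lemma 4.2, and prove both from first principles. The result is the bound $\frac2m(U+\log\frac{16m}{\delta})$. The conclusions of [9] suggest that one logarithmic factor can be removed, and this bound removes both.

## 2 Background Results

The training points $\mathbf X=(x_1,\dots,x_m)$ are drawn independently from a distribution $P$ on a set $X$ and labelled by a target $t\colon X\to\{0,1\}$. A threshold $\theta\in\mathbb R$ and a confidence parameter $\delta\in(0,1)$ are fixed throughout. For a real function $f$, the classifier $T_\theta(f)$ outputs 1 where $f>\theta$ and 0 elsewhere. We abbreviate its error to $\mathrm{er}_P(f):=P\{x: T_\theta(f)(x)\ne t(x)\}$. The symbol $\log$ denotes the binary logarithm and $\ln$ the natural one. As in [9], the events considered are taken to be measurable.

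**Definition 2.1 (Margin)** *A function $f$* separates $\mathbf X$ with margin $\gamma$ *if $T_\theta(f)$ is correct on $x_1,\dots,x_m$ and $\gamma=\min_i|f(x_i)-\theta|$.*

**Definition 2.2 (Observed Packing Number)** *For a class $\mathcal F$ of real functions on $X$, write $\mathcal F_{\mathbf X}:=\{(f(x_1),\dots,f(x_m)):f\in\mathcal F\}$. For $\gamma\ge0$, let $\mathcal M(\gamma,\mathcal F,\mathbf X)$ be the supremum of the cardinalities of sets $V\subseteq\mathcal F_{\mathbf X}$ such that*

$$\|v-v'\|_\infty\ge\gamma\quad\text{for all distinct }v,v'\in V. \tag{1}$$

Neither notion depends on the order of the points.

The only background estimate we need is the usual one for a standard normal variable $g$ with density $\varphi$. For $u,y\ge0$ we have $\varphi(u+y)\le e^{-u^2/2}\varphi(y)$. Integrating over $y\ge 0$ gives

$$\Pr\{|g|\ge u\}\le e^{-u^2/2}. \tag{2}$$

## 3 Packing Numbers on an Enlarged Sample

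In this section $\mathcal F$ is an arbitrary class of real functions.

**Theorem 3.1** *With probability at least $1-\delta$, for all $f\in\mathcal F$ and $\gamma$ such that $f$ separates $\mathbf X$ with margin $\gamma$,*

$$\mathrm{er}_P(f)\le\frac2m\log\frac{40\,\mathcal M(\gamma,\mathcal F,\mathbf X)}{\delta}. \tag{3}$$

The usual obstacle to such a result is that the training sample does not reveal the packing number on a double sample. We will add only $q$ new points and require all of them to be misclassified. We then need no information about $\mathcal F$ on these points, because we can afford to count all $2^q$ of their subsets.

**Definition 3.2 (Bad Sets)** *Let $N>0$. Call $f\in\mathcal F$* $N$-admissible *for $\mathbf X$ if it separates $\mathbf X$ with a margin $\gamma$ for which $\mathcal M(\gamma,\mathcal F,\mathbf X)\le N$. Given points $x_1,\dots,x_{m+q}$ and a set $B$ of $q$ indices, let $\mathbf X_{-B}:=(x_i)_{i\notin B}$. Call $B$* bad *if some $f\in\mathcal F$ is $N$-admissible for $\mathbf X_{-B}$ and misclassifies $x_i$ for every $i\in B$.*

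The closest earlier argument is that of Hanneke and Kontorovich [5], who prove a sharp radius–margin bound for the maximal margin hyperplane by counting sets of this kind. The exchangeability step (5) below is a form of their Lemma 4.3, and they also observe that different sets force separated function values. They obtain their count from the optimality conditions of the hyperplane and an entropy induction. What we add is the following count, which applies to every separating function.

**Lemma 3.3** *For any points $x_1,\dots,x_{m+q}$ there are at most $2^qN$ bad sets.*

**Proof:** We may assume that a bad set exists. For each bad $B$ choose a function $f_B$ as in Definition 3.2, and let $\gamma_B$ be its margin on $\mathbf X_{-B}$. Let $C$ be a bad set for which this margin is smallest.

Suppose that $B,B'$ are bad and $B\setminus C\ne B'\setminus C$. After exchanging them if necessary, there is an index $i\notin C$ with $i\in B$ and $i\notin B'$. Then $f_B$ misclassifies $x_i$, whereas $f_{B'}$ classifies it correctly and $|f_{B'}(x_i)-\theta|\ge\gamma_{B'}\ge\gamma_C$. One of the two values is thus $>\theta$ and the other is $\le\theta$. Hence they are distinct, and

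$$|f_B(x_i)-f_{B'}(x_i)|\ge\gamma_C. \tag{4}$$

The point $x_i$ belongs to $\mathbf X_{-C}$. So, as $B$ ranges over the bad sets, $B\setminus C$ takes at most $\mathcal M(\gamma_C,\mathcal F,\mathbf X_{-C})\le N$ values. The remaining part $B\cap C$ takes at most $2^q$ values. ∎

**Proof of Theorem 3.1:** Fix an integer $q\ge1$ and put $N=2^q\delta/20$. Let $E_q$ be the event that some $f$ is $N$-admissible for $\mathbf X$ and has $\mathrm{er}_P(f)>2q/m$.

Draw $q$ further independent points from $P$. For each $\mathbf X\in E_q$, such an $f$ misclassifies all of them with probability at least $(2q/m)^q$, and then their index set is bad. By symmetry, all sets of $q$ indices are equally likely to be bad. Lemma 3.3 therefore gives

$$\Pr(E_q)\Big(\frac{2q}m\Big)^q\le\Pr\big\{\{m+1,\dots,m+q\}\text{ is bad}\big\}\le\frac{2^qN}{\binom{m+q}q}\le\frac{2^qN\,q!}{m^q}. \tag{5}$$

Thus $\Pr(E_q)\le\delta a_q/20$, where $a_q:=2^qq!/q^q$. We have $a_1=a_2=2$, and $a_{q+1}/a_q=2(1+1/q)^{-q}\le8/9$ for $q\ge2$. Hence $\sum_qa_q\le2+18=20$, and with probability at least $1-\delta$ none of the $E_q$ occurs.

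In that case let $f$ separate $\mathbf X$ with margin $\gamma$. We may assume that $\mathcal M=\mathcal M(\gamma,\mathcal F,\mathbf X)$ is finite. For $q=\lceil\log(20\mathcal M/\delta)\rceil$ the function $f$ is $(2^q\delta/20)$-admissible. So $\mathrm{er}_P(f)\le2q/m$, which implies (3). ∎

## 4 Main Result

Now let $X$ be a subset of $\ell_2^M$, with $M$ finite or infinite, and let

$$\mathcal F=\{x\mapsto\langle w,x\rangle:\|w\|\le1\}. \tag{6}$$

This covers kernel machines, with $X$ lying in the feature space. We regard $\mathbf X$ as the matrix with columns $x_i$, so that $\mathcal F_{\mathbf X}=\{\mathbf X^\top w:\|w\|\le1\}$.

**Theorem 4.1** *Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the Gram matrix $G=\mathbf X^\top\mathbf X$, with the convention $\lambda_{m+1}=0$. Define*

$$k(n):=\min\Big\{i\in\{1,\dots,m\}:\lambda_{i+1}^i\le\frac{\lambda_1\cdots\lambda_i}{n^2}\Big\}, \tag{7}$$

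$$s_j:=2^{\frac{1-j}{\kappa}}(\lambda_1\cdots\lambda_\kappa)^{\frac1{2\kappa}},\quad\text{where }\kappa=k(2^{j-1}), \tag{8}$$

$$\Upsilon(n):=6\min_{1\le j\le n-1}s_j\min\Bigg(1,\;1.86\sqrt{\frac{\log(\frac m{n-j}+1)}{n-j}}\Bigg). \tag{9}$$

*With probability at least $1-\delta$, the following holds for all $f\in\mathcal F$. If $f$ separates $\mathbf X$ with margin $\gamma$, and $U:=\min\{n\ge2:\Upsilon(n)\le\gamma/8.001\}$, then*

$$\mathrm{er}_P(f)\le\frac2m\Big(U+\log\frac{16m}\delta\Big). \tag{10}$$

Written out, the bound of [9, Theorem 4.1] is

$$\frac2m\Big(U+3.08\Big(U+\ln\frac2\delta\Big)\log\frac{5em}U\,\log(17m)+\log\frac{16m}\delta\Big). \tag{11}$$

So (10) is (11) with its middle term deleted, and it implies that theorem with all of its constants. Two points about the printed statement need mention.

First, (11) is meant for $U\le5em$, where the middle term is nonnegative. It is already vacuous at $U\ge m/2$ within this range, and beyond the range the expression eventually becomes negative.

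Second, formula (12) of [9] has $k(j)$ where our (8) has $k(2^{j-1})$. This is a misprint. The quantity estimated there is the $j$th dyadic entropy number, which refers to $2^{j-1}$ balls, so Lemma 4.4 of [9] yields the index $k(2^{j-1})$. Our $U$ is therefore the one that the original proof delivers. Section 5 shows that the statement with $k(j)$ is false.

By Theorem 3.1, it remains to bound a packing number. We place a cube around each point of a packing and show that every cube has large Gaussian measure. This device comes from Talagrand's proof of the dual Sudakov inequality [8, Section 3.3], and was also used by Kuelbs and Li [7]. Here we choose a covariance that dominates both the identity and a multiple of $G$, so that one computation accounts for both factors in (9).

**Lemma 4.2** *For all $\gamma,s,r>0$,*

$$\mathcal M(\gamma,\mathcal F,\mathbf X)\le\exp\Big(r+\frac{4s^2}{\gamma^2}\ln\Big(1+\frac mr\Big)\Big)\prod_{i=1}^m\max\Big(1,\frac{\sqrt{\lambda_i}}s\Big). \tag{12}$$

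**Proof:** Let $A$ be the symmetric matrix obtained from $G$ by replacing each eigenvalue $\lambda_i$ by $\max(1,\lambda_i/s^2)$. The product in (12) is $\sqrt{\det A}$. For $v=\mathbf X^\top w\in\mathcal F_{\mathbf X}$,

$$v^\top A^{-1}v\le\|A^{-1/2}\mathbf X^\top\|^2=\|A^{-1/2}GA^{-1/2}\|\le s^2. \tag{13}$$

Put $u=\sqrt{2\ln(1+m/r)}$ and $\tau=\gamma/(2u)$. Let $p$ and $p_0$ be the centred Gaussian densities on $\mathbb R^m$ with covariances $\tau^2A$ and $\tau^2I$. Since $A\succeq I$, we have $p\ge p_0/\sqrt{\det A}$. The parallelogram law and (13) now give, for all $y\in\mathbb R^m$,

$$\frac{p(v+y)+p(v-y)}2\ge\sqrt{p(v+y)p(v-y)}=e^{-\frac{v^\top A^{-1}v}{2\tau^2}}p(y)\ge\frac{e^{-s^2/(2\tau^2)}}{\sqrt{\det A}}\,p_0(y). \tag{14}$$

Let $Q=(-\gamma/2,\gamma/2)^m$. By (2),

$$\int_Qp_0=\Pr\{|g|<u\}^m\ge\big(1-e^{-u^2/2}\big)^m=\Big(1+\frac rm\Big)^{-m}\ge e^{-r}.$$

As $Q=-Q$, integrating (14) over $Q$ shows that

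$$\int_{v+Q}p\ge\frac{e^{-r-s^2/(2\tau^2)}}{\sqrt{\det A}}.$$

If $V$ satisfies (1), the cubes $v+Q$ with $v\in V$ are disjoint, so these integrals sum to at most 1. Hence $|V|\le e^{r+s^2/(2\tau^2)}\sqrt{\det A}$. Substituting the value of $\tau$ gives (12). ∎

**Proof of Theorem 4.1:** There is nothing to prove if $m=1$, or if no $n$ qualifies in the definition of $U$ (so that $U=\infty$). Otherwise we will show that

$$\mathcal M(\gamma,\mathcal F,\mathbf X)\le2^{U-1}(2m+1)^{1/576}. \tag{15}$$

Since $20(2m+1)^{1/576}\le16m$ for $m\ge2$, inserting (15) into (3) gives (10).

If $G=0$, then $\mathcal F_{\mathbf X}=\{0\}$ and (15) is clear. So assume $\lambda_1>0$. Let $j$ attain the minimum in $\Upsilon(U)$, and put $l=U-j$, $s=s_j$ and $\kappa=k(2^{j-1})$. We evaluate the two factors of (12) with this $s$ and with $r=l/2$.

*The product.* By (8), $s^{2\kappa}=\lambda_1\cdots\lambda_\kappa/4^{j-1}$, so (7) gives $\lambda_{\kappa+1}\le s^2$. We also have $0<s^2\le\lambda_\kappa$. For $\kappa=1$ this is immediate. For $\kappa>1$, minimality in (7) gives $\lambda_\kappa^{\kappa-1}>\lambda_1\cdots\lambda_{\kappa-1}/4^{j-1}$. Hence $\lambda_\kappa>0$, and multiplying by $\lambda_\kappa$ gives $\lambda_\kappa^\kappa>s^{2\kappa}>0$. Therefore

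$$\prod_{i=1}^m\max\Big(1,\frac{\sqrt{\lambda_i}}s\Big)=\frac{\sqrt{\lambda_1\cdots\lambda_\kappa}}{s^\kappa}=2^{j-1}. \tag{16}$$

*The exponential.* Let $L=\ln(1+2m/l)$. Then $L\le2\ln(1+m/l)\le1.86^2\log(1+m/l)$, so $\Upsilon(U)\le\gamma/8$ implies

$$s^2\min(1,L/l)\le\gamma^2/48^2.$$

In particular $\gamma>0$. Multiplying by $4\max(l,L)/\gamma^2$, we obtain

$$\frac{4s^2L}{\gamma^2}\le\frac{l+L}{576}. \tag{17}$$

Lemma 4.2, together with (16) and (17), gives

$$\mathcal M(\gamma,\mathcal F,\mathbf X)\le2^{j-1}\,e^{(1/2+1/576)l}\,e^{L/576}.$$

Finally $1/2+1/576<\ln2$, $e^L\le2m+1$ and $j+l=U$. This proves (15). ∎

## 5 An Example

The following example, which the proof does not use, shows that the index in (8) had to be corrected.

Let $b_0,b_1,\dots,b_{2m^2}$ be orthonormal, and let $P$ be uniform on the points $b_0+b_a$ with $1\le a\le2m^2$. Give label 1 to the points with $a$ odd and label 0 to the others. Take $\theta=0$ and $\delta=1/2$.

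With probability at least $1-\binom m2/(2m^2)>3/4$, the sample points $x_i=b_0+b_{a_i}$ are distinct. In that case the unit vector

$$w=m^{-1/2}\sum_{i=1}^m(2t(x_i)-1)\,b_{a_i}$$

separates them with margin $\gamma=m^{-1/2}$. It assigns label 0 to every unseen point, so its error is at least $\frac12-\frac1{2m}$.

The Gram matrix is $I+\mathbf 1\mathbf 1^\top$, with eigenvalues $m+1,1,\dots,1$. Thus $k(j)=1$ whenever $j^2\le m+1$, and for large $m$ this holds for $j=\lceil\log m\rceil+7$. With $\kappa=k(j)$ in (8), we would get

$$\Upsilon(j+1)\le6\cdot2^{1-j}\sqrt{m+1}\le\frac3{32}\sqrt{1+\frac1m}\;\gamma\le\frac\gamma{8.001}.$$

Then $U\le\log m+9$, and (11) would be $O(\log^3m/m)$. For large $m$ that bound would fail with probability greater than $3/4$, which exceeds $\delta$.

## 6 Conclusions

The eigenvalue bound of [9] follows from two elementary counts, one of bad sets and one of disjoint cubes. The logarithmic factors multiplying $U$ in (11) came from the passage through the fat-shattering dimension, and they disappear when it is avoided.

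Theorem 3.1 makes no use of linearity, boundedness or compactness. Any other estimate of an observed $\ell_\infty$ packing number can therefore be inserted into it. Like [9], we have treated only classifiers with no training errors.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

[2] A. Antos, B. Kégl, T. Linder, and G. Lugosi. Data-dependent margin-based generalization bounds for classification. *Journal of Machine Learning Research*, 3:73–98, 2002.

[3] S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures and Algorithms*, 16:277–292, 2000.

[4] B. Carl and I. Stephani. *Entropy, Compactness and the Approximation of Operators.* Cambridge University Press, 1990.

[5] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

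[6] V. Koltchinskii and D. Panchenko. Complexities of convex combinations and bounding the generalization error in classification. *Annals of Statistics*, 33(4):1455–1496, 2005. (Inequality (2.7) there records the known analogue of our Theorem 3.1 for expected covering numbers.)

[7] J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis*, 116:133–157, 1993.

[8] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[9] B. Schölkopf, J. Shawe-Taylor, A. J. Smola, and R. C. Williamson. Generalization bounds via eigenvalues of the Gram matrix. NeuroCOLT2 Technical Report NC2-TR-1999-035, 1999.

[10] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40:121–128, 1984.

[11] J. Shawe-Taylor and R. C. Williamson. Generalization performance of classifiers in terms of observed covering numbers. In *Proceedings of EuroCOLT'99*, 1999.
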